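# Learning a Shared Linear Extractor of Any Fixed Rank $r$ in Polynomial Time: A Near-$K^{1/r}$ Gain with Arbitrary Bounded Inputs and Known Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning with partial model aggregation (PMA), devices share a feature extractor and keep their own predictors. Existing efficient guarantees for this model need well-conditioned inputs, small parameter norms, or as many local samples as the input dimension $d$. We remove these requirements for linear extractors of every fixed rank $r$.

Each of $K$ devices has its own arbitrary and unknown distribution of bounded inputs, a bounded regression function, and Gaussian label noise of known variance. Suppose that $K_S$ devices, holding $D_S$ of the $D$ samples, are scheduled once each. We give an improper learner, running in polynomial time in exact real arithmetic, whose global excess loss is at most
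$$\frac{D-D_S}{D}+\widetilde O\Big(\frac{K_S+dK_S^{1-1/r}}{D}\Big).$$
The parameter norm enters only through logarithms, and covariances do not enter at all. Full participation therefore reduces the effective dimension of a device from $d$ to $\widetilde O(1+d/K^{1/r})$.

For the noiseless analogue over $\mathbb F_2$, we prove the same bound without logarithms. Under the low-noise learning parity with noise (LPN) assumption, that bound, minimized over schedules, is optimal among polynomial-time learners up to a factor $d^{\epsilon}$, for every polynomially bounded profile of data sizes. We do not prove optimality over the reals.

## I. Introduction

Federated learning (FL) has to cope with devices that hold few samples and whose data distributions differ. Chen, Yi, Nallanathan and Li [1] address this in wireless networks through PMA: a parameter server (PS) aggregates the lower layers of a network, and the upper layers stay on the devices. They bound the training loss under a gradient-diversity condition and conclude that a scheduler should maximize the scheduled data size.

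This design rests on the premise that one extractor suits all devices. If the premise holds, $K$ devices could in principle divide the cost of learning the extractor by $K$. However, the training problem is non-convex, and devices differ in their inputs as well as their predictors. The directions that carry the labels may have tiny variance, and they may change from device to device, so that no common preprocessing exposes them. We ask how much an efficient algorithm can gain from collaboration in this situation.

### A. Related Works

From the optimization perspective, personal upper layers were proposed in [2], and convergence to stationary points was established in [3]. These results do not bound the prediction error.

From the statistical perspective, the benefit of a shared representation goes back to [4]. For linear extractors, the empirical risk minimizer pays for about $r(d+K)$ parameters [5]. A distribution-free theory for classification appears in [6]. These guarantees assume that the non-convex problem is solved exactly.

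From the algorithmic perspective, moment methods and alternating minimization succeed for isotropic inputs [7]–[9]. Recent work gives sharper subspace-estimation rates [10] and an efficient first-order method [11]. The following works are closest to ours because they allow heterogeneous inputs.

- The method of [12] handles device-specific covariances, but needs a warm start and local batches of order $d$.
- The estimator of [13] allows small and unbalanced datasets. It assumes covariances of constant condition number, and it places the low-rank structure on the input-label correlations.
- Trace-norm regularization is efficient and distribution-free, but its bounds grow polynomially with the parameter norm [14].
- The work in [15] learns large-margin halfspaces that share a few coordinates, and proves hardness for a specially constructed class.

### B. Motivations and Contributions

To our knowledge, the published efficient methods do not guarantee a polynomial improvement over local training when inputs are arbitrary, local datasets are smaller than $d$, and parameter norms are large. This is so even if all data are pooled at the PS. Our contributions are as follows.

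- **An efficient learner for every fixed rank.** For bounded linear models with Gaussian noise of known variance, Theorem 1 gives the bound in the abstract. It holds for arbitrary input distributions, unbalanced data sizes and every data-independent order of the scheduled devices. It needs no warm start and no diversity among the predictors. This is our main result.
- **A new aggregation rule.** The PS keeps positive definite matrices on the exterior powers of $\mathbb R^d$, and devices add noise-corrected updates to them. On average, a device that cannot yet predict must increase their log-determinants substantially, and the total increase is bounded.
- **A matching pair of bounds for binary models.** For noiseless linear functions over $\mathbb F_2$, Theorems 2 and 3 determine the best polynomial-time error up to a factor $d^\epsilon$, assuming low-noise LPN. The resulting scheduling metric is the scheduled data size minus a concave charge for the number of scheduled devices.

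Several ingredients have precedents. Linearizing rank conditions through minors is used in attacks on MinRank [16]. Appendices A and E give quantitative variants of the local LYM inequality, whose exterior-algebra form appears in [17]. Our normalization resembles one step of operator scaling [18]. Log-determinant potentials and setting the unknown label to zero come from online regression [19]. We also use leave-one-out analysis [20] and block thresholding [21].

### C. Organization and Notations

Section II gives the model. Section III presents the algorithm and its analysis. Section IV treats binary models and scheduling, and Section V concludes.

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto $V$ is $\Pi_V$, and $V\ominus Y$ is the orthogonal complement of $Y$ in $V$. The constant $c_r$ depends only on $r$ and may change between lines.

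The exterior power $\wedge^j\mathbb R^n$ has an orthonormal basis indexed by the $j$-subsets of $\{1,\dots,n\}$, and $\wedge^0\mathbb R^n=\mathbb R$. For a matrix $X$, let $X_j$ be the induced map on $j$-th exterior powers, that is, the matrix of $j\times j$ minors. Let $W_z$ be the map $\omega\mapsto z\wedge\omega$, and let $W_i=W_{e_i}$. On $\wedge^j\mathbb R^n$, the standard identities are
$$W_{X\theta}X_j=X_{j+1}W_\theta,\qquad \sum_iW_i^\top W_i=(n-j)I,\qquad \sum_iW_iW_i^\top=(j+1)I. \tag{1}$$
Also, $\|W_z\|\le\|z\|$ and $\|X_j\|\le\|X\|^j$. The first identity in (1) holds over every field.

The map $\mathcal A(C)=\sum_iW_iCW_i^\top$ does not depend on the orthonormal basis. Choosing a basis that contains $z/\|z\|$ gives
$$W_zCW_z^\top\preceq\|z\|^2\mathcal A(C)\qquad\text{for } C\succeq0. \tag{2}$$

## II. System Model

### A. Federated Learning System

Device $k\in\{1,\dots,K\}$ holds $D_k\ge1$ independent samples $(x,y)$, and $D=\sum_kD_k$. Datasets are independent across devices. The input $x\in\mathbb R^d$ has an unknown distribution $\mu_k$, and the distributions $\mu_k$ need not be related.

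**Assumption 1 (Shared extractor).** There are an unknown $U\in\mathbb R^{d\times r}$, with $1\le r\le d$, and unknown $v_k\in\mathbb R^r$ such that, with $\theta_k=Uv_k$,
$$y=\langle\theta_k,x\rangle+w,\qquad w\sim\mathcal N(0,\sigma_k^2)\text{ independent of }x.$$
The rank bound $r$ is known, and device $k$ knows $\sigma_k\in[0,1]$.

**Assumption 2 (Boundedness).** Under $\mu_k$, almost surely $\|x\|\le1$ and $|\langle\theta_k,x\rangle|\le1$. Moreover, $\|\theta_k\|\le R$ for a known $R\ge1$.

A large $R$ allows the labels to depend on directions of very small variance. Each device adds independent $\mathcal N(0,1-\sigma_k^2)$ noise to its labels, so we take the noise variance to be one from now on. We write $\mathcal U$ for the column space of $U$.

### B. Scheduling and Learning Cost

A nonempty set $S$ of devices is scheduled, one device per round and each device once. Put $K_S=|S|$ and $D_S=\sum_{k\in S}D_k$. The set and its order may depend on channels, energy budgets and data sizes, but not on the samples. In each round, the PS broadcasts its state, and the scheduled device stores that state and uploads an update.

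We count real arithmetic operations, comparisons, Gaussian draws and symmetric eigendecompositions as exact operations. Polynomial time means polynomial in $d$, $D$ and $\log R$ for fixed $r$.

### C. Problem Formulation

Device $k$ outputs a predictor $h_k$. The learner is improper, meaning that $h_k$ need not be linear. Using the data-size weights of [1], we minimize the global excess loss
$$\mathcal E=\sum_{k=1}^K\frac{D_k}{D}\,\mathbb E_{x\sim\mu_k}\big(h_k(x)-\langle\theta_k,x\rangle\big)^2. \tag{3}$$
Unscheduled devices predict zero. Together they contribute at most $(D-D_S)/D$.

## III. Aggregation in Exterior Powers and Loss Analysis

Fix a scheduled device and drop its index. Let $n=D_k$, let $X\in\mathbb R^{n\times d}$ contain its inputs as rows, and write its label vector as $y=f+w$ with $f=X\theta$. The aim is to find, without looking at $y$, a small subspace of $\mathbb R^n$ that nearly contains $f$.

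By (1), every $\xi\in\wedge^j\mathcal U$ satisfies
$$f\wedge X_j\xi=X_{j+1}(\theta\wedge\xi),\qquad \theta\wedge\xi\in\wedge^{j+1}\mathcal U,$$
and $\wedge^{r+1}\mathcal U=0$. These relations are linear in $\xi$. Informally, a device that is uncertain in $p$ directions supplies about $p^j$ new relations at some order $j\le r$, while there are at most $d^j$ to find. Hence only about $(d/p)^r$ devices can be that uncertain. The construction below makes this precise in the presence of noise.

### A. The Halving Step

Set
$$\Lambda=2^{r+1}KR^2,\qquad \ell=\lceil\log_2(4dDR)\rceil .$$
A *register* at scale $p$, where $p$ is a power of two with $2r\le p<2d$, consists of matrices $P_j$ on $\wedge^j\mathbb R^d$ for $j=1,\dots,r$. Initially $P_j=I$.

The halving step takes a register and a subspace $V\subseteq\mathbb R^n$ with $\dim V\le p$. The subspace may depend on $X$ and on earlier rounds, but not on $w$. If $\dim V\le p/2$, the step returns $V'=V$ and makes no update.

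Otherwise, let $\tilde X,\tilde y,\tilde f,\tilde w$ be the projections of $X,y,f,w$ onto $V$, written in an orthonormal basis $(e_i)$ of $V$. Put $C_0=1$, $C_{r+1}=0$ and $C_j=\tilde X_jP_j^{-1}\tilde X_j^\top$ for $1\le j\le r$. For $0\le j\le r$ and $z\in V$, define
$$N_j=\mathcal A(C_j)+\Lambda C_{j+1}+\Lambda^{-j}I,\qquad q_j(z)=\operatorname{tr}\big(N_j^{-1}W_zC_jW_z^\top\big), \tag{4}$$
$$q(z)=\sum_{j=0}^r(j+1)\binom{p/2}{j}^{-1}q_j(z). \tag{5}$$
The step returns the span $V'$ of the eigenvectors of the quadratic form $q$ with eigenvalue below $1/2$. For $j=1,\dots,r$, it also produces the update
$$G_j=\tilde X_j^\top\Big(W_{\tilde y}^\top N_j^{-1}W_{\tilde y}-\sum_iW_i^\top N_j^{-1}W_i\Big)\tilde X_j,\qquad P_j\leftarrow P_j+\frac{G_j}{2p}. \tag{6}$$
The subtracted sum removes the bias caused by label noise. Neither $V'$ nor $G_j$ depends on the chosen basis, and $V'$ does not depend on $y$.

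The first lemma, proved in Appendix A, explains the name of the step.

**Lemma 1.** *For all $X$ and all positive definite $P_1,\dots,P_r$, we have $\dim V'\le p/2$.*

Define $\delta=2q(\tilde f)/(2p+\|\tilde f\|^2)$, and put $\delta=0$ if no update is made. Since $q\succeq0$ and all its eigenvalues on $V\ominus V'$ are at least $1/2$,
$$\|\Pi_{V\ominus V'}f\|^2\le2q(\tilde f)=\delta\big(2p+\|\Pi_Vf\|^2\big). \tag{7}$$
Thus $\delta$ controls the signal that the step discards. The next lemma, proved in Appendix B, bounds its sum over devices.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let each scheduled device apply one halving step to a given register at scale $p$. Then the matrices $P_j$ remain positive definite, and*
$$\sum_{k\in S}\mathbb E\,\delta_k\le c_r\Big(\ell\Big(\frac dp\Big)^r+\frac{K_S}{p}\Big). \tag{8}$$

### B. Local Subspace Construction

Let $m_0$ and $p_0$ be the least powers of two that are at least $r$ and $d$, respectively. The *targets* are the powers of two $m\in[m_0,p_0]$, and there are at most $\ell$ of them. The PS keeps a separate register for each triple $(m,t,p)$, where $m$ is a target, $t\in\{1,\dots,\ell\}$, and $p$ is a power of two in $[2m,p_0]$.

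**Algorithm 1: One round**

1. The PS broadcasts all registers, and the scheduled device stores them.
2. For each target $m$, the device sets $V_1$ to the column space of $X$. For $t=1,\dots,\ell$, it makes the following pass.
   - Starting from $V_t$, apply halving steps successively at $p=p_0,p_0/2,\dots,2m$, using register $(m,t,p)$. Call the result $Y_{m,t}$. For $m=p_0$ there are no steps, and $Y_{m,t}=V_t$.
   - Set $V_{t+1}=V_t\ominus Y_{m,t}$.
3. The device sets $Y_m=\bigoplus_tY_{m,t}$ and uploads all matrices $G_j$.
4. The PS applies the updates (6).

By Lemma 1, $\dim Y_m\le\ell m$. Also, $Y_{p_0}$ is the whole column space of $X$. The following lemma is proved in Appendix C.

**Lemma 3.** *Let Assumptions 1 and 2 hold. Each scheduled device $k$ has a target $m_k$, determined by its inputs, $\theta_k$ and the broadcast registers, such that*
$$\|f-\Pi_{Y_{m_k}}f\|^2\le3m_k,\qquad \sum_{k\in S}\mathbb E\,m_k\le c_r\ell^4\big(K_S+dK_S^{1-1/r}\big). \tag{9}$$

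### C. Personalized Prediction

The device does not know $m_k$, so it adapts by thresholding. Let $H_m$ be the projector onto
$$\Big(\sum_{m'\le m}Y_{m'}\Big)\ominus\Big(\sum_{m'<m}Y_{m'}\Big).$$
Then $\operatorname{rank}H_m\le\ell m$ and $\sum_mH_mf=f$. Let $y^{-i}$ be $y$ with its $i$-th entry set to zero, and define
$$\hat f_i=\sum_m\mathbf 1\big\{\|H_my^{-i}\|>5\sqrt{\ell m}\big\}\,(H_my^{-i})_i. \tag{10}$$

To predict at a new point $x$, the device replaces the last row of $X$ by $x$. It recomputes the subspaces from its stored registers and outputs $h_k(x)=\hat f_n$. This needs neither the label of $x$ nor further communication.

Each term of (10) obeys the following bound, proved in Appendix D.

**Lemma 4.** *Let $H$ be a fixed orthogonal projector of rank at most $b$, where $b\ge1$. Let $y=f+w$ with $|f_i|\le1$ and $w\sim\mathcal N(0,I)$. Then*
$$\mathbb E\sum_i\Big((Hf)_i-\mathbf 1\big\{\|Hy^{-i}\|>5\sqrt b\big\}(Hy^{-i})_i\Big)^2\le68\min\{\|Hf\|^2,b\}+11.$$

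We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and schedule devices as in Section II-B. For all input distributions and data sizes, Algorithm 1 with the predictor (10) satisfies*
$$\mathbb E\,\mathcal E\le\frac{D-D_S}{D}+c_r\log^6(4dDR)\,\frac{K_S+dK_S^{1-1/r}}{D}. \tag{11}$$
*For fixed $r$, each round and each prediction takes polynomial time in the model of Section II-B.*

*Proof.* Condition on the broadcast registers and on $X$. This fixes $f$, $m_k$ and the projectors $H_m$. There are at most $\ell$ targets, so the Cauchy–Schwarz inequality and Lemma 4 give
$$\mathbb E\sum_i(\hat f_i-f_i)^2\le\ell\sum_m\big(68\min\{\|H_mf\|^2,\ell m\}+11\big).$$
The minima with $m\le m_k$ sum to at most $2\ell m_k$. By (9), those with $m>m_k$ sum to at most $3m_k$. The right side is therefore $O(\ell^2m_k)$.

The broadcast registers are independent of the device's data, and (10) commutes with permutations of the samples. Hence, unconditionally, all $n$ terms on the left have the same expectation. Replacing the last input by a fresh one does not change the joint law, so this common value is the expected excess loss of $h_k$.

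Thus $D_k$ times that loss is $O(\ell^2\,\mathbb E m_k)$. Summing over $S$, applying (9) and adding the unscheduled devices gives (11).

A round or a prediction uses at most $\ell^3$ halving steps, on matrices of order at most $\max\{D,d^{r+1}\}$. This proves the time bound. ∎

**Remark 1.** If all $K$ devices are scheduled and each holds $n$ samples, (11) becomes
$$\mathbb E\,\mathcal E=\widetilde O\Big(\frac{1+d/K^{1/r}}{n}\Big).$$
Local training pays for $d$ parameters per device. Once $K\ge d^r$, the bound is $\widetilde O(1/n)$, the rate available when the extractor is known. For $r=1$, it matches the parameter count $(K+d)/D$ up to logarithms for every $K$.

**Remark 2.** Because the inputs are arbitrary, Theorem 1 also covers polynomial networks. Suppose that device $k$ has regression function $g_k(\phi(x))$. Here $\phi:\mathbb R^{d_0}\to\mathbb R^{r_0}$ is a shared polynomial map of degree $a$, and $g_k$ is a private polynomial of degree $b$.

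All these functions lie in the span of the $\binom{r_0+b}{b}$ monomials of degree at most $b$ in $\phi$. They are also linear in the $\binom{d_0+ab}{ab}$ monomials of degree at most $ab$ in $x$. Suppose that the noise is as in Assumption 1 and that Assumption 2 holds for these features after rescaling. For constant $a,b,r_0$, excess loss $\varepsilon$ is then reached in polynomial time with polynomially many devices and $\widetilde O(1/\varepsilon)$ samples on each.

**Remark 3.** An upload can contain $O(r\ell^3d^{2r})$ real numbers. Theorem 1 establishes what is computationally possible, and it applies equally to a centralized learner. We claim neither communication efficiency nor privacy.

## IV. Binary Models and the Scheduling Metric

This section shows that the exponent $1/r$ is the right one in a two-class version of the problem. Inputs lie in $\mathbb F_2^d$ and have arbitrary distributions $\mu_k$. Labels are $y=\langle\theta_k,x\rangle\in\mathbb F_2$, without noise. All $\theta_k$ lie in an unknown subspace $\mathcal U$ of dimension at most $r$. In (3), the squared error is replaced by the probability of a wrong label.

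Define $\Psi(\emptyset)=1$ and, for nonempty $S$,
$$\Psi(S)=\frac{D-D_S+K_S+dK_S^{1-1/r}}{D}. \tag{12}$$
Let $\Psi^*$ be the minimum of $\Psi$ over all sets of devices.

### A. Upper Bound

Replacing log-determinants by dimensions gives the following theorem, proved in Appendix E.

**Theorem 2.** *In the binary model with fixed $r$, a deterministic polynomial-time algorithm, with one upload per scheduled device, achieves $\mathbb E\,\mathcal E\le2r^3\Psi(S)$ for every data-independent set $S$ and order.*

### B. Lower Bound

**Assumption 3 (Low-noise LPN).** Fix any $\beta\in(0,1)$, and let $s$ be uniform in $\mathbb F_2^\lambda$. Consider polynomially many independent samples $(a,\langle a,s\rangle+e)$, with $a$ uniform and $e\sim\mathrm{Bernoulli}(\lambda^{-\beta})$. Every polynomial-size circuit family distinguishes them from uniform samples with advantage $o(1)$.

The case $\beta=1/2$ is the regime of [22]. We use $\beta$ close to one, which is a stronger assumption. Still lower noise rates are studied in [23]. The next theorem is proved in Appendix F.

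**Theorem 3.** *Let Assumption 3 hold, and fix $r\ge1$ and $\epsilon\in(0,1)$. Take any sequence of data-size profiles with $D\le\operatorname{poly}(d)$. Take any randomized polynomial-time learner that sees all the data and outputs predictors that can be evaluated in polynomial time. For all large $d$, some instance of the binary model forces*
$$\mathbb E\,\mathcal E\ge d^{-\epsilon}\,\Psi^*.$$

**Remark 4.** The obstruction is computational. There are at most $2^{r(d+K)}$ candidate models, and a model with global error $\varepsilon$ fits all samples with probability at most $e^{-\varepsilon D}$. Exhaustive search therefore has expected error $O(r(d+K)/D)$.

For example, let $K=d$ and $D_k=n$, with $d^{1-1/r}\le n\le\operatorname{poly}(d)$. Exhaustive search has error $O(r/n)$. Under Assumption 3, polynomial-time learners have worst-case error at least $d^{1-1/r-\epsilon}/n$.

### C. Device Scheduling Policy

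Minimizing (12) means maximizing
$$D_S-K_S-dK_S^{1-1/r}.$$
Among sets of a given size, this is the scheduled-data objective of [1]. Across sizes, the concave charge creates a threshold. If every device holds $n$ samples, $\Psi(S)<1$ requires $K_S>(d/n)^r$.

In the binary model, Theorem 3 shows that no polynomial-time method beats the best value of this metric by more than a factor $d^\epsilon$, under Assumption 3. In the real model, Theorem 1 gives the same metric as an upper bound, up to logarithms.

## V. Conclusion

We have shown that a shared linear extractor of any fixed rank can be exploited in polynomial time under arbitrary bounded input distributions and Gaussian noise of known variance. Collaboration among $K$ devices reduces the effective dimension to $\widetilde O(1+d/K^{1/r})$. For noiseless binary models, the exponent is optimal under low-noise LPN.

We have not proved a matching lower bound over the reals. Unknown noise variances, approximately shared extractors and small uplink payloads are also outside our results.

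## Appendix A: Proof of Lemma 1

Put $m=p/2\ge r$, and suppose that $V'$ contains a subspace $Y$ of dimension $m+1$. Choose the basis of $V$ so that $e_1,\dots,e_{m+1}$ span $Y$. Let $\bar C_j$ be the compression of $C_j$ to $\wedge^jY$. Let $\mathcal A_Y$ be the map $\mathcal A$ for the space $Y$, and put $M_j=\mathcal A_Y(\bar C_j)$.

Projection onto the exterior algebra of $Y$ commutes with $W_i$ for $i\le m+1$. It annihilates the range of $W_i$ for $i>m+1$. Hence both $\mathcal A(C_j)$ and $\sum_{i\le m+1}W_iC_jW_i^\top$ compress to $M_j$, and $N_j$ compresses to
$$\bar N_j=M_j+\Lambda\bar C_{j+1}+\Lambda^{-j}I.$$

For $N\succ0$ and an isometric inclusion $J$, we have $N^{-1}\succeq J(J^\top NJ)^{-1}J^\top$. Writing $\overline{\operatorname{tr}}$ for the trace divided by the dimension, we obtain
$$\sum_{i\le m+1}q_j(e_i)\ge\binom{m+1}{j+1}t_j,\qquad t_j=\overline{\operatorname{tr}}\big(\bar N_j^{-1}M_j\big). \tag{13}$$

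Let $g_j(x)=x/(x+\Lambda^{-j})$, which is increasing and concave on $[0,\infty)$. Put $\varphi_j=\overline{\operatorname{tr}}\,g_j(\bar C_j)$. Then $\varphi_0=1/2$ and $\varphi_{r+1}=0$.

By (1), the positive map $\mathcal B=\mathcal A_Y/(j+1)$ preserves the identity and the normalized trace. For a unit eigenvector $u$ of $\mathcal B(\bar C_j)$, the numbers $u^\top\mathcal B(E)u$, over the spectral projectors $E$ of $\bar C_j$, form a probability vector. Jensen's inequality gives
$$g_j\big(u^\top\mathcal B(\bar C_j)u\big)\ge u^\top\mathcal B\big(g_j(\bar C_j)\big)u.$$
Averaging over an eigenbasis gives $\overline{\operatorname{tr}}\,g_j(\mathcal B(\bar C_j))\ge\varphi_j$.

Now $\mathcal B(\bar C_j)\preceq M_j+\Lambda\bar C_{j+1}$, so monotonicity of eigenvalues yields
$$\varphi_j\le\overline{\operatorname{tr}}\,g_j\big(M_j+\Lambda\bar C_{j+1}\big)=t_j+\overline{\operatorname{tr}}\big(\bar N_j^{-1}\Lambda\bar C_{j+1}\big)\le t_j+\varphi_{j+1}.$$
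The last step uses $\bar N_j\succeq\Lambda(\bar C_{j+1}+\Lambda^{-j-1}I)$. Summing over $j$ gives $\sum_{j=0}^rt_j\ge1/2$.

Since $(j+1)\binom{m+1}{j+1}=(m+1)\binom mj$, equations (5) and (13) give $\sum_{i\le m+1}q(e_i)\ge(m+1)/2$. This contradicts $q(e_i)<1/2$ for all unit vectors in $V'$. ∎

## Appendix B: Proof of Lemma 2

Let $\mathbb E_w$ denote expectation over the current device's noise, given $X$ and all earlier rounds. Under it, $\tilde w$ is standard Gaussian in dimension at most $p$. Rounds without an update leave the register unchanged, and we set $q_j(\tilde f)=0$ for them.

**1) Positivity.** Fix $1\le j\le r$ and put $a=1/(2p)$. Define
$$B_z=N_j^{-1/2}W_z\tilde X_jP_j^{-1/2},\qquad B_i=B_{e_i}.$$
The matrix $B_z$ is linear in $z$. It has at most $p^{j+1}$ rows and rank at most $p^j$. By (2) and (4),
$$\|B_z\|\le\|z\|,\qquad\sum_iB_iB_i^\top\preceq I,\qquad\|B_z\|_F^2=q_j(z). \tag{14}$$
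The updated matrix is $P_j^{1/2}AP_j^{1/2}$, where
$$A=I+a\Big(B_{\tilde y}^\top B_{\tilde y}-\sum_iB_i^\top B_i\Big)\succeq\tfrac12I+aB_{\tilde y}^\top B_{\tilde y}. \tag{15}$$
The inequality holds because $\sum_iB_i^\top B_i\preceq pI$. Hence $P_j$ remains positive definite.

**2) Gain in log-determinant.** Put
$$\bar A=\mathbb E_wA=I+aB_{\tilde f}^\top B_{\tilde f},\qquad Z=a^{-1}\bar A^{-1/2}(A-\bar A)\bar A^{-1/2}.$$
We have $B_{\tilde f}^\top B_{\tilde f}\preceq2B_{\tilde y}^\top B_{\tilde y}+2\|\tilde w\|^2I$. With (15), this gives $\bar A\preceq(2+4a\|\tilde w\|^2)A$, and hence $I+aZ\succeq(2+4a\|\tilde w\|^2)^{-1}I$.

Applying $\log(1+x)\ge x-x^2/(1+x)$ to the eigenvalues of $aZ$ gives
$$\log\det A\ge\log\det\bar A+a\operatorname{tr}Z-a^2\big(2+4a\|\tilde w\|^2\big)\|Z\|_F^2. \tag{16}$$

Write $(A-\bar A)/a=E_1+E_2$, where
$$E_1=B_{\tilde f}^\top B_{\tilde w}+B_{\tilde w}^\top B_{\tilde f},\qquad E_2=\sum_{i,l}\big(\tilde w_i\tilde w_l-\mathbf 1\{i=l\}\big)B_i^\top B_l.$$
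Both terms are centered, and their entries are uncorrelated because $E_1$ is odd in $\tilde w$ and $E_2$ is even. By (14) and $\bar A\succeq I$,
$$\mathbb E_w\|\bar A^{-1/2}E_1\bar A^{-1/2}\|_F^2\le4\sum_i\|B_i^\top B_{\tilde f}\bar A^{-1/2}\|_F^2\le4\|B_{\tilde f}\bar A^{-1/2}\|_F^2\le\frac{4p^j}{a}=8p^{j+1},$$
$$\mathbb E_w\|E_2\|_F^2\le2\sum_{i,l}\|B_i^\top B_l\|_F^2=2\operatorname{tr}\Big[\Big(\sum_iB_iB_i^\top\Big)^2\Big]\le2p^{j+1}.$$
Thus $\mathbb E_w\|Z\|_F^2\le10p^{j+1}$.

Gaussian hypercontractivity [24, Ch. 5] states that $\mathbb Eg^4\le81(\mathbb Eg^2)^2$ for every polynomial $g$ of degree at most two in independent Gaussians. Also, $\mathbb E_w\|\tilde w\|^4\le(p+1)^2$. The Cauchy–Schwarz inequality, applied to each entry of $Z$, gives
$$\mathbb E_w\big[\|\tilde w\|^2\|Z\|_F^2\big]\le9(p+1)\,\mathbb E_w\|Z\|_F^2.$$
The term subtracted in (16) therefore has expectation at most $38a^2\cdot10p^{j+1}=95p^{j-1}$.

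Finally, $\log(1+x)\ge x/(1+x)$ and (14) give $\log\det\bar A\ge q_j(\tilde f)/(2p+\|\tilde f\|^2)$. Since $\mathbb E_wZ=0$,
$$\mathbb E_w\log\det A\ge\frac{q_j(\tilde f)}{2p+\|\tilde f\|^2}-95p^{j-1}. \tag{17}$$

**3) Total gain.** The mean update is
$$\mathbb E_wG_j=\tilde X_j^\top W_{\tilde f}^\top N_j^{-1}W_{\tilde f}\tilde X_j. \tag{18}$$
Its norm is at most $D_k^{j+1}\Lambda^j$, because $\|X\|^2\le D_k$, $\|f\|^2\le D_k$ and $N_j\succeq\Lambda^{-j}I$. After the last round, we therefore have $\mathbb EP_j\preceq(1+D^{r+1}\Lambda^r)I$.

Concavity of $\log\det$ gives $\mathbb E\log\det P_j\le c_r\ell d^j$. The initial log-determinant is zero, so summing (17) gives
$$\sum_{k\in S}\mathbb E\frac{q_j(\tilde f)}{2p+\|\tilde f\|^2}\le c_r\ell d^j+95K_Sp^{j-1},\qquad1\le j\le r. \tag{19}$$

**4) Order zero.** This is the step that uses the shared extractor. For $0\le j<r$, the inequality $N_j\succeq\Lambda C_{j+1}$ implies
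$$\tilde X_{j+1}^\top N_j^{-1}\tilde X_{j+1}\preceq P_{j+1}/\Lambda. \tag{20}$$

Let $\Pi_j$ project onto $\wedge^j\mathcal U$, and put $\zeta=\sum_{j=1}^r\operatorname{tr}(\Pi_jP_j)$. Initially $\zeta<2^r$. Since $\theta\in\mathcal U$ and $\dim\mathcal U\le r$,
$$W_\theta\Pi_jW_\theta^\top\preceq R^2\Pi_{j+1},\qquad W_\theta\Pi_r=0.$$
Substitute $W_{\tilde f}\tilde X_j=\tilde X_{j+1}W_\theta$ in (18) and use (20). This gives $\mathbb E_w\operatorname{tr}(\Pi_rG_r)=0$ and
$$\mathbb E_w\operatorname{tr}(\Pi_jG_j)\le\frac{R^2}{\Lambda}\operatorname{tr}(\Pi_{j+1}P_{j+1}),\qquad1\le j<r.$$
Each round thus multiplies $\mathbb E\zeta$ by at most $1+R^2/\Lambda$. By the choice of $\Lambda$, we have $\mathbb E\zeta\le2^{r+1}$ throughout.

Applying (20) with $j=0$ gives
$$q_0(\tilde f)=\theta^\top\tilde X^\top N_0^{-1}\tilde X\theta\le\theta^\top P_1\theta/\Lambda\le R^2\zeta/\Lambda.$$
Hence $\sum_{k\in S}\mathbb Eq_0(\tilde f)\le1$.

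**5) Conclusion.** Insert this bound and (19) into (5) and the definition of $\delta$. We have $\binom{p/2}{j}\ge(p/(2j))^j$. Since $p<2d$, we also have $(d/p)^j\le2^r(d/p)^r$. This yields (8). ∎

## Appendix C: Proof of Lemma 3

Fix a device and a target $m$. Let $\gamma_{m,t}$ be the sum of $p\delta$ over the halving steps of pass $t$, and put $\gamma_m=\sum_t\gamma_{m,t}$. Let $s_t=\|\Pi_{V_t}f\|^2$, so that $s_1\le D$.

The space $V_{t+1}$ is the orthogonal sum of the pieces discarded in pass $t$. Every step in that pass has $p\ge2m$ and $\|\Pi_Vf\|^2\le s_t$. Hence (7) gives
$$s_{t+1}\le2\gamma_{m,t}+\frac{\gamma_{m,t}}{2m}s_t.$$
If $\gamma_m\le m$, the coefficient of $s_t$ is at most $1/2$. Since $f\in V_1$, we then have
$$\|f-\Pi_{Y_m}f\|^2=s_{\ell+1}\le2^{-\ell}D+2m\le3m.$$

Let $m_k$ be the smallest target with $\gamma_m\le m$. It exists because $\gamma_{p_0}=0$, and it satisfies the first part of (9).

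Target $m$ uses at most $\ell^2$ registers. All updates are applied at the end of a round, so the input of every step is independent of the current noise, and Lemma 2 applies to each register. For $p\ge m$, we have $p(d/p)^r\le m(d/m)^r$. Markov's inequality then gives
$$\sum_{k\in S}\Pr(\gamma_m>m)\le\min\Big\{K_S,\ c_r\ell^3\Big(\frac dm\Big)^r+c_r\ell^2\frac{K_S}m\Big\}\le\frac{c_r\ell^3}{m}\big(dK_S^{1-1/r}+K_S\big).$$
The second step uses $\min\{a,b+c\}\le a^{1-1/r}b^{1/r}+c$.

Finally, $m_k\le2r+\sum_m2m\,\mathbf 1\{\gamma_m>m\}$. Taking expectations and summing over devices and the at most $\ell$ targets proves the second part of (9). ∎

## Appendix D: Proof of Lemma 4

Put $u=\|Hf\|$ and $\Xi=\|Hw\|^2+\sum_iH_{ii}y_i^2$. We have $\mathbb Ey_i^2\le2$, $\operatorname{Var}(y_i^2)\le6$ and $\sum_iH_{ii}^2\le\sum_iH_{ii}\le b$. Hence
$$\mathbb E\Xi\le3b,\qquad\operatorname{Var}\Xi\le2(2b)+2(6b)=16b.$$

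Since $Hy^{-i}-Hf=Hw-y_iHe_i$,
$$\max_i\|Hy^{-i}-Hf\|^2\le2\Xi,\qquad\sum_i(Hy^{-i}-Hf)_i^2\le2\Xi.$$
Call $i$ *kept* if its indicator equals one, and *dropped* otherwise. The sum in the lemma is at most
$$u^2\,\mathbf 1\{\text{some index is dropped}\}+2\Xi\,\mathbf 1\{\text{some index is kept}\}.$$

If some index is dropped, then $u\le5\sqrt b+\sqrt{2\Xi}$, so $u^2\le50b+4\Xi$. The expectation is therefore always at most $50b+6\,\mathbb E\Xi\le68b$.

Now suppose that $u^2\le b$. If some index is kept, then $\Xi>8b$. On this event $\Xi-\mathbb E\Xi\ge5\Xi/8$, which gives $\Xi\le8(\Xi-\mathbb E\Xi)^2/(25b)$. The expectation is then at most $u^2+256/25\le u^2+11$. The two bounds together prove the lemma. ∎

## Appendix E: Proof of Theorem 2

**1) Algorithm.** The PS keeps subspaces $\Omega_j\subseteq\wedge^j\mathbb F_2^d$ for $1\le j\le r$, initially the whole spaces. Fix $\Omega_0=\mathbb F_2$ and $\Omega_{r+1}=0$. For a device with inputs $X$, a vector $z\in\mathbb F_2^n$ and $0\le j\le r$, define
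$$T_j(z):\Omega_j\to\wedge^{j+1}\mathbb F_2^n\big/X_{j+1}\Omega_{j+1},\qquad\xi\mapsto z\wedge X_j\xi.$$
For integers $m\ge r$, put
$$|z|_m=\sum_{j=0}^r\binom mj^{-1}\operatorname{rank}T_j(z).$$
This is subadditive in $z$ and nonincreasing in $m$. Let $\operatorname{lev}(z)$ be the least $m\ge r$ with $|z|_m<1/2$, or $\infty$ if there is none.

The device stores the broadcast spaces and uploads the replacements $\Omega_j\leftarrow\ker T_j(y)$ for $1\le j\le r$. To predict at $x$, it replaces its last input by $x$, tries both labels, and outputs one whose label vector has the smaller level. Levels are computed from the stored spaces. For fixed $r$, all of this is linear algebra of polynomial size.

The inclusions $\wedge^j\mathcal U\subseteq\Omega_j$ are preserved, because $y\wedge X_j\xi=X_{j+1}(\theta\wedge\xi)$. In particular $T_0(y)=0$, so $\operatorname{lev}(y)$ is finite.

**2) At most $m$ indices satisfy $|e_i|_m<1$.** Take any set $I$ of $m+1$ indices, and let $L_j=X_j\Omega_j\cap\wedge^j\mathbb F_2^I$. Order subsets $J\subseteq I$ by $\sum_{i\in J}2^i$. The *leading set* of a nonzero element is the largest subset with a nonzero coefficient. Let $\mathcal L_j$ be the family of leading sets of $L_j$, so that $|\mathcal L_j|=\dim L_j$.

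For $i\in I$, the subspace $\{\omega\in L_j:e_i\wedge\omega\in L_{j+1}\}$ has codimension at most $\operatorname{rank}T_j(e_i)$ in $L_j$. Hence all but at most that many members $J$ of $\mathcal L_j$ are leading sets of this subspace. For such a $J$ with $i\notin J$, the set $J\cup\{i\}$ belongs to $\mathcal L_{j+1}$. Counting pairs $(J,i)$ gives
$$(m+1-j)|\mathcal L_j|-\sum_{i\in I}\operatorname{rank}T_j(e_i)\le(j+1)|\mathcal L_{j+1}|.$$

Divide by $(m+1)\binom mj$ and put $\alpha_j=|\mathcal L_j|/\binom{m+1}j$. This gives
$$\alpha_j-\alpha_{j+1}\le\frac1{m+1}\sum_{i\in I}\binom mj^{-1}\operatorname{rank}T_j(e_i).$$
Since $\alpha_0=1$ and $\alpha_{r+1}=0$, summing over $j$ shows that the average of $|e_i|_m$ over $I$ is at least one. This proves the claim.

**3) Error bound.** Let $m=\operatorname{lev}(y)$. If the $i$-th label is hidden, a mistake requires $\operatorname{lev}(y+e_i)\le m$. In that case $|e_i|_m\le|y|_m+|y+e_i|_m<1$. By step 2, at most $m$ indices meet this condition. The condition is symmetric in the samples, so exchangeability bounds the device's expected error by $\mathbb E\operatorname{lev}(y)/D_k$.

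Let $a_{k,j}=\operatorname{rank}T_j(y)$ at device $k$. This is the drop in $\dim\Omega_j$, so $\sum_ka_{k,j}\le d^j$.

If $\operatorname{lev}(y)=m'+1>r$, then $|y|_{m'}\ge1/2$. Some $j\in\{1,\dots,r\}$ then has $a_{k,j}\ge(m'/j)^j/(2r)$. In all cases,
$$\operatorname{lev}(y)\le r+1+2r^2\sum_{j=1}^ra_{k,j}^{1/j}.$$
Hölder's inequality gives $\sum_{k\in S}a_{k,j}^{1/j}\le dK_S^{1-1/j}\le dK_S^{1-1/r}$. The levels therefore sum to at most $(r+1)K_S+2r^3dK_S^{1-1/r}$. Adding the unscheduled devices proves the theorem. ∎

## Appendix F: Proof of Theorem 3

Let $\mathcal E^*$ be the learner's worst-case expected error. Put
$$\lambda=\lfloor d/r\rfloor-1,\qquad\nu=\lambda^{-(1-\epsilon/2)},\qquad\rho=\frac1{16\nu}\le d.$$

**1) Pool sizes.** We first find numbers $b_k\in[0,D_k]$ with $\sum_kb_k^r\le d^r$ whose sum $B$ satisfies
$$D\Psi^*\le K+2B. \tag{21}$$
If $\sum_kD_k^r\le d^r$, take $b_k=D_k$ and use $\Psi^*\le1$.

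Otherwise, choose $h>0$ so that $b_k=\min\{D_k,h\}$ satisfies $\sum_kb_k^r=d^r$, and let $S=\{k:D_k>h\}$. Then $D-D_S\le B$, $K_S\le B/h$ and $d^r\le h^{r-1}B$. The last two inequalities give $dK_S^{1-1/r}\le B$, which proves (21).

Set $n_k=\lfloor\rho b_k/d\rfloor$ and $M=\sum_kn_k$. Then $n_k\le D_k$, $\sum_kn_k^r\le\rho^r$ and $M\ge\rho B/d-K$.

**2) Reduction.** We show that $\mathcal E^*\ge M/(32D)$ for large $d$. Assume that $M\ge1$. We are given $r$ sample sources. Either all are uniform, or all are LPN sources with noise rate $\nu$ and independent secrets $s_1,\dots,s_r$. By Assumption 3 and a hybrid argument, these cases can be distinguished only with advantage $o(1)$.

Give device $k$ a pool of $n_k$ labelled points. For each point, draw a uniform label $y$ and a fresh sample $(a_t,c_t)$ from every source $t$. Set
$$x=(a_1,c_1+y,\dots,a_r,c_r+y),$$
padded with zeros to length $d$. The device draws each pool point with probability $1/(2D_k)$. Otherwise it draws the zero vector with label zero.

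The distinguisher generates the training sets and runs the learner within its time bound. It then picks one of the $M$ pool points uniformly and accepts if the owning device mispredicts it.

Suppose first that the sources are uniform. Then the pool inputs are independent of the labels. The chosen point was never drawn for training with probability $(1-1/(2D_k))^{D_k}\ge1/2$. In that case its label is independent of the prediction. The acceptance probability is thus at least $1/4$.

Now suppose that the sources are LPN sources. Let $u_t$ equal $(s_t,1)$ in block $t$ and zero elsewhere. Then $\langle u_t,x\rangle$ equals $y$ plus the noise bit of that block. The probability that every block has a noisy point in the pool of device $k$ is at most $(n_k\nu)^r$. These probabilities sum to at most $(\rho\nu)^r\le1/16$.

Outside this event, each device is labelled exactly by some $u_t$, so the instance is valid with $\mathcal U=\operatorname{span}(u_1,\dots,u_r)$. Each mispredicted pool point contributes $1/(2D)$ to $\mathcal E$. The acceptance probability is therefore at most $1/16+2D\mathcal E^*/M$.

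If $\mathcal E^*<M/(32D)$, this is below $1/8$, and the advantage exceeds $1/8$. Assumption 3 allows this for only finitely many $d$.

**3) Conclusion.** We also have $\mathcal E^*\ge K/(8D)$ unconditionally. To see this, let device $k$ draw $e_1$ with probability $1/(2D_k)$ and zero otherwise, and choose the $\theta_k$ independently and uniformly from $\{0,e_1\}$. With probability at least $1/2$, the device never sees $e_1$, and its label is then a fair coin.

Combining the two bounds with (21) gives
$$48D\mathcal E^*\ge M+2K\ge\frac\rho d(B+K)\ge\frac{\rho}{2d}D\Psi^*.$$
For fixed $r$, we have $\rho/d=\Theta(d^{-\epsilon/2})$. Hence $\mathcal E^*\ge2d^{-\epsilon}\Psi^*$ for all large $d$, which proves the theorem. ∎
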